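# EXACT CONVERGENCE RATES OF SIEVE ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Wong (1994) bounded the convergence rate of a sieve estimate in terms of the means, variances and entropy of the criterion differences, and left open whether their rate is optimal. We find the best rate implied by their conditions for bounded criteria, logarithmic factors included. It is faster by a power of $n$ whenever the entropy exponent lies in $(0,2)$ and the variances vanish to a higher order than the means. For criteria controlled only from above, we find the best rate under $L_p$ bracketing for every $1\le p<\infty$. For $1<p<2$ it improves the available bounds for large classes even when means and variances are comparable. The main tool is a maximal inequality in which brackets need to be narrow only outside sets of small probability.

*Key words and phrases.* Bracketing, chaining, convergence rate, method of sieves, lower bound.

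## 1. Introduction

This paper determines how fast a sieve estimate can be guaranteed to converge, given bounds on the means, variances and entropy of the criterion differences.

Let $Y_1,\dots,Y_n$ be independent with law $P$ and empirical measure $P_n$. Let $l(\theta,y)$ be a criterion on a parameter space with pseudodistance $\rho$, and let $\theta_0$ be the target. Given a sieve $\Theta_n$ [Grenander (1981)], a sieve estimate is any $\hat\theta_n\in\Theta_n$ with

$$P_nl(\hat\theta_n,\cdot)\ge \sup_{\theta\in\Theta_n}P_nl(\theta,\cdot)-\eta_n. \tag{1.1}$$

Suppose that $l(\theta_0,Y)-l(\theta,Y)$ has mean at least of order $\rho(\theta,\theta_0)^{2\alpha}$ and variance at most of order $\rho(\theta,\theta_0)^{2\beta}$. Suppose also that these differences have entropy $O(n^{2r_0}\varepsilon^{-r})$. For $0<r<2$, Shen and Wong (1994) obtained the rate $n^{-\tau}$, apart from approximation error, where

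$$\tau=\frac{1-2r_0}{4\alpha-\min(\alpha,\beta)(2-r)}.$$

Their Theorem 1 uses supremum norm entropy. Their Theorem 2 uses $L_2$ brackets and a truncation condition.

Later work has gone in several directions. The rate theorem of van der Vaart and Wellner (1996, Section 3.4) reduces the problem to bounding a local empirical process. Massart and Nédélec (2006) and Koltchinskii (2006) developed the theory under variance conditions that correspond to $\beta\le\alpha$. Chaining with the $L_2$ and supremum norms together appears in Birgé and Massart (1998), Dirksen (2015) and Talagrand (2021). Heavy tails, mainly in regression, are treated by Han and Wellner (2019), Kuchibhotla and Patra (2022) and Ding, Li and Xue (2025). For large classes, Birgé and Massart (1993) showed that the slow rate for $r>2$ can occur, up to logarithms. Kur, Dagan and Rakhlin (2019) and Han (2021) obtained faster rates from $L_1$ brackets. Han's Theorem 2.1 covers $L_p$ brackets for bounded classes and is the closest predecessor of our Theorem 2.

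We prove three results. Theorem 1 gives the exact worst-case rate under the conditions of the first theorem of Shen and Wong. For instance, when $r=1$, $r_0=0$ and $\beta=2\alpha$, their bound on $\rho^{2\alpha}$ is $n^{-2/3}$, and the exact order is $n^{-1}\log\log n$. Theorem 2 gives the exact worst-case rate under $L_p$ bracketing and one-sided truncation. Theorem 3, which underlies it, requires no norm of the brackets to be small.

Our lower bounds show that no better rate for the estimate (1.1) follows from the stated conditions. They are not minimax bounds over all estimators.

Section 2 states the results, Section 3 gives two examples, and Section 4 contains the proofs.

## 2. Main results

We replace $\rho$ by $\min(\rho,1)$, which does not affect rates. Fix $\alpha,\beta>0$, $0\le r_0<1/2$ and an approximation $\theta_n\in\Theta_n$ of $\theta_0$. Put

$$d(\theta)=\rho(\theta,\theta_0)^{2\alpha},\qquad R(\theta)=P\{l(\theta_0,\cdot)-l(\theta,\cdot)\},\qquad \Delta_n=R(\theta_n)+\eta_n,$$

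$$f_\theta=l(\theta,\cdot)-l(\theta_n,\cdot),\qquad \mathcal F_n(t)=\{f_\theta:\theta\in\Theta_n,\ d(\theta)\le t\},$$

$$b=\beta/\alpha,\qquad K=n^{2r_0},\qquad \nu=K/n,\qquad L=\log n .$$

A rate $t_n$ for $d$ is the rate $t_n^{1/(2\alpha)}$ for $\rho$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or $t$. Probabilities are outer probabilities where necessary, and $n$ is large.

### 2.1. Bounded criterion function

**Condition C1.** For some $A_1>0$, $R(\theta)\ge A_1d(\theta)$ on $\Theta_n$.

**Condition C2.** $\operatorname{Var}\{l(\theta,Y)-l(\theta_0,Y)\}\le A_2d(\theta)^b$ on $\Theta_n$.

**Condition C3.** The criterion differences are uniformly bounded. For some fixed $\varepsilon_0>0$, the supremum norm entropy of $\mathcal F_n(1)$ satisfies $H(\varepsilon)\le A_3K\varepsilon^{-r}$ for $\varepsilon\le\varepsilon_0$. When $r=0^+$, read $\varepsilon^{-r}$ as $\log(1/\varepsilon)$.

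Up to the values of $A_1$ and $A_2$, these are the conditions of Shen and Wong for bounded criteria. Their rate stops improving at $b=1$. The exact rate changes regime at

$$b^*=1\quad(r=0^+),\qquad b^*=\frac2{2-r}\quad(0<r\le1),\qquad b^*=2\quad(r\ge1).$$

Define $t_n$ by the following table.

| | $b<b^*$ | $b=b^*$ | $b>b^*$ |
|---|---|---|---|
| $r=0^+$ | $(\nu L)^{1/(2-b)}$ | $\nu L$ | $\nu/L$ † |
| $0<r<1$ | $\nu^{2/(4-b(2-r))}$ | $\nu$ | $\nu/L$ † |
| $r=1$ | $\nu^{2/(4-b)}$ | $\nu\log L$ | $\nu$ |
| $1<r<2$ | $\nu^{2/(4-b(2-r))}$ | $\nu^{1/r}$ | $(\nu/L)^{1/r}$ |
| $r=2$ | $\nu^{1/2}L$ | $\nu^{1/2}$ | $(\nu/L)^{1/2}$ |
| $r>2$ | $\nu^{1/r}$ | $\nu^{1/r}$ | $(\nu/L)^{1/r}$ |

When $r_0=0$, the entries marked † are replaced by

$$t_n=n^{-1}L^{-1/r}\qquad(0<r<1), \tag{2.1}$$

$$t_n=n^{-(A_3+1)/(A_3+2-b)}\qquad(r=0^+). \tag{2.2}$$

In (2.2) we assume $b<A_3+2$. For larger $b$, lowering $\beta$ shows that part (a) below holds with $t_n$ equal to any negative power of $n$.

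**Theorem 1.** (a) *Under Conditions C1–C3, $d(\hat\theta_n)=O_P(t_n+\Delta_n)$.*

(b) *For every $\alpha,\beta,r,r_0$, and every $A_3$ in case (2.2), there is a problem satisfying C1–C3 with $\Delta_n=0$ in which $\liminf_n\mathbb P\{d(\hat\theta_n)\ge t_n\}>0$.*

**Remark 1.** For $0<r<2$ and $b>1$, Shen and Wong give $\nu^{2/(2+r)}$. Every corresponding $t_n$ is smaller by a power of $n$. For $b\le1$, part (b) shows that their rates are exact, with one exception: for $r=0^+$ and $b<1$, their statement omits a logarithm that is needed.

**Remark 2.** The powers of $n$ in the table can also be reached by the two-norm chaining cited in Section 1. That method rests on Bernstein's inequality. It does not give the orders in the last column, the entry $\nu\log L$, or (2.1) and (2.2), which are faster than $1/n$.

### 2.2. Unbounded criterion function

A bracket is a set $\{f:g_1\le f\le g_2\}$, and its $L_p$ width is $\|g_2-g_1\|_{L_p(P)}$. Fix

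$$1\le p<\infty,\qquad r>0,\qquad 0\le s<2\alpha,\qquad 0\le2\kappa<(1-2r_0)/p.$$

Put $\zeta=s/(2\alpha)$ and $B(t)=n^{2\kappa}t^\zeta$.

**Condition C2′.** $b\le2$, and $P\{l(\theta,\cdot)-l(\theta_0,\cdot)\}^2\le A_2d(\theta)^b$ on $\Theta_n$.

**Condition C3′.** There are sets $E_n(t)$, $0<t\le1$, such that for $0<\varepsilon\le1$ the class $\mathcal G_n(t)=\{f1_{E_n(t)^c}:f\in\mathcal F_n(t)\}$ is covered by at most $\exp(A_3K\varepsilon^{-r})$ brackets of $L_p$ width $\varepsilon$.

**Condition C4′.** Every $g\in\mathcal G_n(t)$ satisfies $g\le A_4B(t)$, and $\sup_tP(E_n(t))=o(1/(n\log\log n))$.

No pointwise lower bound is imposed. The restriction $b\le2$ is natural, since a second moment is at least the squared mean. Set

$$\omega=\nu^{1/r},\qquad \lambda=\frac1r+\frac1p,\qquad \mu=\frac1r+\frac1{\min(p,2)},$$

$$t_n'=\begin{cases}\omega^{1/[1+(2-b)(\mu-1)]},&\mu>1,\\ \omega L,&\mu=1,\ b<2,\\ \omega,&\text{otherwise},\end{cases}\qquad t_n''=\begin{cases}(n^{2\kappa(\lambda-1)}\omega)^{1/[1+(1-\zeta)(\lambda-1)]},&\lambda>1,\\ \omega L,&\lambda=1,\\ \omega,&\lambda<1.\end{cases}$$

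**Theorem 2.** *Let $t_n=\max(t_n',t_n'')$.*

(a) *Under Conditions C1 and C2′–C4′, $d(\hat\theta_n)=O_P(t_n+\Delta_n)$.*

(b) *For every choice of the parameters with $s\le\beta$, there is a problem satisfying these conditions with $\Delta_n=0$ in which $\liminf_n\mathbb P\{d(\hat\theta_n)\ge t_n\}>0$.*

**Remark 3.** Take $b=1$ and $r_0=\kappa=s=0$, with $1<p<2$ and $r>p$. Theorem 2.1 of Han (2021) yields $n^{-1/(r+2-p)}$. The exact rate is $n^{-\min\{p/(p+r),\,1/r\}}$, multiplied by $L$ when the two exponents agree. It is smaller by a power of $n$ throughout this range.

**Remark 4.** For $p=2$, our conditions follow those of Shen and Wong with their auxiliary exponents $l,r_1,r_2$ equal to zero, except that we retain the factor $\log\log n$ when $\beta>\alpha$. Let $r<2$. If $\beta\le\alpha$, their rate is $t_n'$, and $t_n=t_n'$ exactly when

$$2\kappa\le\frac{(s+2\alpha-2\beta)(1-2r_0)}{4\alpha-\beta(2-r)}.$$

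They require strict inequality, with $s$ in place of $s+2\alpha-2\beta$. If $\beta>\alpha$, our rate is faster than theirs by a power of $n$ whenever $2\kappa<s(1-2r_0)/\{\alpha(2+r)\}$. Part (b) shows that their rate can fail above this threshold, so $\beta$ should be read as $\min(\alpha,\beta)$ in their restriction on $\kappa$.

### 2.3. Bracketing in probability

Call a set $A$ of functions an *$(h,a,\varepsilon)$-cell* if there is an exceptional set $E$ with $P(E)\le h$ such that, for all $f,g\in A$,

$$|f-g|\le a\ \text{ outside }E,\qquad \|(f-g)1_{E^c}\|_2\le\varepsilon .$$

Let $\mathcal G$ be a class with $g\le B$ and $\|g\|_2\le\sigma$ for all $g\in\mathcal G$, where $B\ge0$. Choose $h_0\in[1/n,1]$, put $h_k=2^kh_0$, and let $N$ be the first index with $h_N\ge1$. For each $k<N$, partition $\mathcal G$ into at most $e^{nh_k}$ pieces, each an $(h_k,a,\varepsilon)$-cell with its own $a$, $\varepsilon$ and $E$. Write $a_k(g),\varepsilon_k(g)$ for the numbers attached to the piece containing $g$. Define

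$$\Gamma_n(\mathcal G)=\inf\Big[\sigma h_0^{1/2}+Bh_0+\sup_{g\in\mathcal G}\sum_{k<N}\big\{\varepsilon_k(g)h_k^{1/2}+a_k(g)h_k\big\}\Big], \tag{2.3}$$

where the infimum is over all these choices. Thus a partition of entropy $nh$ may ignore, in each piece, a set of probability $h$.

**Theorem 3.** *Let $0<u_0<\dots<u_J$ with $u_J\ge1$. For $1\le j\le J$, let $E_j$ be a set, $\mathcal G_j$ a class as above and $w_j>0$. Suppose that whenever $\theta\in\Theta_n$ and $u_{j-1}<d(\theta)\le u_j$, some $g\in\mathcal G_j$ satisfies*

$$f_\theta\le g\ \text{ outside }E_j,\qquad Pg\le-w_j-\eta_n .$$

*Then, with a universal $c>0$,*

$$\mathbb P\{d(\hat\theta_n)>u_0\}\le nP\Big(\bigcup_jE_j\Big)+\sum_{j}\exp\{1-cw_j/\Gamma_n(\mathcal G_j)\}.$$

**Remark 5.** Markov's inequality turns a bracket that is small in $L_p$, in weak $L_p$ or in an Orlicz norm into a cell. Theorem 3 therefore applies to all these entropies, local or global, whatever their growth. The only consequence of (1.1) that it uses is $P_nf_{\hat\theta_n}\ge-\eta_n$.

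## 3. Examples

**Example 1** (Absolute deviation regression with singular errors). This is Case 2 of Example 1 in Shen and Wong (1994), with uniform design on $[0,1]$. The parameter ranges over a Hölder ball of smoothness $1/r>1/2$, with $\|\theta\|_\infty\le L_0$. The errors are independent of the design and have density proportional to $|y|^{-\gamma}$ on $[-2L_0,2L_0]$, where $0<\gamma<1$. We maximize the criterion $-|y-\theta(x)|$ over the whole ball. With $w=2-\gamma$ and $\rho=\|\cdot\|_w$, their calculation gives $R\asymp\rho^w$ and the rate $n^{-2/\{w(2+r)\}}$. We show that

$$\|\hat\theta_n-\theta_0\|_w=O_P\big(n^{-1/(2-2\gamma+r)}\big), \tag{3.1}$$

which is faster for all $r<2$.

Let $g=\theta-\theta_0$ and $\|g\|_w\lesssim\delta$. Piecewise Taylor polynomials on $M$ equal intervals approximate $g$ within $CM^{-1/r}$. By equivalence of norms on polynomials, $\|g\|_\infty\lesssim M^{1/w}(\delta+M^{-1/r})$.

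Now let $n^{-1/r}\le\delta\le1$ and $M=\lceil\delta^{-r}\rceil$. The $O(M)$ coefficients $z_i$ in the rescaled monomial bases satisfy $\sum|z_i|^w\lesssim M\delta^w$. For $a\ge\delta$, rounding $z_i/a$ toward zero gives an integer vector of $\ell_1$ norm at most $j=CM(\delta/a)^w$. For any fixed $w'\in(1,w)$, the logarithm of the number of such vectors is at most

$$Cj\log(e+M/j)\lesssim M(\delta/a)^{w'}.$$

For $a<\delta$ we use the entropy bound $Ca^{-r}$ of Kolmogorov and Tikhomirov (1959).

The criterion is 1-Lipschitz, and $\|g\|_2^2\le\|g\|_\infty^\gamma\|g\|_w^w$. With $h_*=M/n$, we obtain cells with

$$a=C\delta(h_*/h)^{1/w'},\quad\varepsilon^2=Ca^\gamma\delta^w\quad(h\le h_*),\qquad a=\varepsilon=C\delta(h_*/h)^{1/r}\quad(h>h_*).$$

Start at $h_0=1/n$, where $B\lesssim a$ and $\sigma\lesssim\varepsilon$. Geometric summation on both sides of $h_*$ gives $\Gamma_n\lesssim\delta h_*^{1/2}\asymp\delta^{1-r/2}n^{-1/2}$. Theorem 3 with dyadic $u_j$ compares this with $\delta^w$ and yields (3.1).

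**Example 2** (Maximum likelihood). Let $\mathcal Q$ be a class of densities containing the true density $q_0$, and let $1\le p\le2$. Suppose that $\{q^{1/p}:q\in\mathcal Q\}$ has bracketing entropy at most $A\varepsilon^{-r}$, $\varepsilon\le1$, in $L_p$ of the dominating measure, where $A\ge1$ and $\lambda>1$. Then the squared Hellinger distance $d$ of any maximum likelihood estimate $\hat q$ from $q_0$ satisfies

$$d(\hat q)=O_P(t_n),\qquad t_n=n^{-p/(p+r)}. \tag{3.2}$$

No condition on likelihood ratios is needed. The case $p=2$ is the rate of Wong and Shen (1995).

Following van de Geer (1993) and Birgé and Massart (1993), put $f_q=\log\{(q+q_0)/(2q_0)\}$. Concavity gives $P_nf_{\hat q}\ge0$. For $x\ge1/2$ we have $\log x\le2(x^{1/2}-1)$ and $|\log x|\lesssim|x^{1/2}-1|$. Hence $Pf_q\le-cd(q)$ and $Pf_q^2\lesssim d(q)$.

The entropy bound provides an integrable envelope $Q$ of $\mathcal Q$. The set $E=\{Q>n^2q_0\}$ has probability $O(n^{-2})$, and $f_q\le2L$ outside it. Within a bracket $0\le g_1\le q^{1/p}\le g_2$, Minkowski's inequality gives

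$$|f_q-f_{q'}|\le p\log(1+W),\qquad W=(g_2-g_1)/q_0^{1/p}.$$

With $e^{nh}$ brackets, $h\ge A/n$, we have $\|W\|_{L_p(P)}\lesssim(nh)^{-1/r}$. Discard the set $\{W>C(t_n/h)^\lambda\}$. For the class $\{f_q1_{E^c}:d(q)\le t\}$ this gives cells with

$$a=p\log\{1+C(t_n/h)^\lambda\},\qquad \varepsilon\lesssim\min\{t^{1/2},(t_n/h)^\lambda h^{1/2}\}.$$

Starting at $h_0=A/n$, we get $\Gamma_n\lesssim(tt_n)^{1/2}$ for $t\ge t_n$. Removing $E$ changes the means by $O(t^{1/2}/n)=o(t)$. Theorem 3 with dyadic $u_j$ and $E_j=E$ proves (3.2).

Intermediate values of $p$ matter. On a space of finite measure, let $q=g1_S$. Suppose that $g$ ranges over a class bounded away from $0$ and $\infty$ with supremum norm entropy exponent $r_1$, and that $1_S$ ranges over a class with $L_1$ bracketing exponent $r_2$. Then we may take $r=\max(r_1,pr_2)$. If $1<r_2<r_1<1+r_2$, the choice $p=r_1/r_2$ gives $n^{-1/(1+r_2)}$. The $L_1$ and Hellinger entropy bounds give only $n^{-1/(1+r_1)}$ and $n^{-1/(2r_2)}$.

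## 4. Technical proofs

We use the inequalities of Bernstein and Bennett [Boucheron, Lugosi and Massart (2013), Theorems 2.10 and 2.9] in the following forms. If $g\le a$, $a>0$ and $Pg^2\le\varepsilon^2$, then for $x,y>0$,

$$\mathbb P\{(P_n-P)g>\varepsilon(2x/n)^{1/2}+ax/(3n)\}\le e^{-x}, \tag{4.1}$$

$$\mathbb P\{(P_n-P)g>y\}\le\exp\Big\{-\frac{ny}{2a}\log\Big(1+\frac{ay}{\varepsilon^2}\Big)\Big\}. \tag{4.2}$$

**Theorem 4** (One-sided maximal inequality). *With a universal $c>0$, for all $w>0$,*

$$\mathbb P\Big\{\sup_{g\in\mathcal G}(P_n-P)g\ge w\Big\}\le\exp\{1-cw/\Gamma_n(\mathcal G)\}.$$

The proof stops the chain at a level that depends on the sample point, a device of Bass (1985) and Ossiander (1987). Andersen, Giné, Ossiander and Zinn (1988) separated the $L_2$ geometry from a weak $L_2$ condition on brackets. Andersen, Giné and Zinn (1988) used related conditions for non-Gaussian limits. The partition formalism is Talagrand's, and our exceptional sets are a population analogue of the removal of large coordinates in Mendelson (2016).

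**Proof.** Fix the choices in (2.3), and let $\Gamma$ be the expression in square brackets. It suffices to bound the supremum by $Cz\Gamma$ with probability at least $1-e^{-z}$ for each $z\ge1$. If $N=0$, use $(P_n-P)g\le B+\sigma$.

Let $N\ge1$. The common refinement of the partitions at levels $0,\dots,k$ has at most $e^{2nh_k}$ pieces. Choose one member of each piece, and let $\pi_kg$ be the member chosen from the piece containing $g$. Let $E_k$ be the exceptional set of the level $k$ cell of $g$, and let $E_N$ be the whole sample space. Put $G_k=(E_0\cup\dots\cup E_k)^c$. Considering the first $k$ with $y\in E_k$ verifies the identity

$$g=g1_{E_0}+(\pi_0g)1_{G_0}+\sum_{k=1}^{N-1}(\pi_kg-\pi_{k-1}g)1_{G_k}+\sum_{k=1}^{N}(g-\pi_{k-1}g)1_{G_{k-1}\cap E_k}. \tag{4.3}$$

Call $(\pi_0g)1_{G_0}$ the link at level $0$, and call the $k$th term of the first sum the link at level $k$. The functions $g,\pi_kg,\pi_{k-1}g$ lie in one cell of level $k-1$. So for $k\ge1$ the link is bounded by $a_{k-1}(g)$ and has $L_2$ norm at most $\varepsilon_{k-1}(g)$. The link, these two numbers and $E_k$ depend only on the refined piece at level $k$.

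For each $k<N$, apply (4.1) with $x=6znh_k$ to all links at level $k$ and all indicators $1_{E_k}$. Since $nh_0\ge1$, the total failure probability is at most

$$\sum_{k\ge0}2e^{2nh_k-6znh_k}\le e^{-z}.$$

Outside this event, the links contribute at most $Cz\Gamma$ to $(P_n-P)g$, and $P_n(E_k)\le7zh_k$. The last inequality also holds for $k=N$, since $h_N\ge1$. For the remaining terms of (4.3),

$$(P_n-P)(g1_{E_0})\le7zBh_0+\sigma h_0^{1/2},$$

$$(P_n-P)\{(g-\pi_{k-1}g)1_{G_{k-1}\cap E_k}\}\le a_{k-1}(g)(P_n+P)(E_k)\le16z\,a_{k-1}(g)h_{k-1}.$$

Summation completes the proof. □

**Proof of Theorem 3.** Suppose that no observation falls in $\bigcup E_j$ and that $u_{j-1}<d(\hat\theta_n)\le u_j$. The corresponding $g$ has $P_ng\ge P_nf_{\hat\theta_n}\ge-\eta_n$, so $(P_n-P)g\ge w_j$. Apply Theorem 4 and sum over $j$. □

**Lemma 1.** *Let $0\in\mathcal G$ and $\|g\|_2\le\sigma$ on $\mathcal G$. Suppose that $\mathcal G$ has supremum norm diameter at most $a_0$ and, for $1\le k\le N$, is covered by at most $\exp(2^k)$ sets of diameter at most $a_k$. Put $h_k=2^k/n$ and $\Psi=a_N+\Psi_1+\Psi_2$, where*

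$$\Psi_1=\sum_{k<N}\min(\sigma,a_k)h_k^{1/2},\qquad \Psi_2=\sum_{k<N}\frac{a_kh_k}{\log(e+a_k^2h_k/\sigma^2)}.$$

*Then $\mathbb P\{\sup_{\mathcal G}(P_n-P)g\ge w\}\le C\Psi/w$ for all $w>0$.*

**Proof.** Form refinements and representatives as above, with $\pi_0g=0$. The remainder $g-\pi_Ng$ contributes at most $2a_N$. There are at most $e^{4nh_k}$ links $\pi_{k+1}g-\pi_kg$. Each is bounded by $a=a_k$ and has $L_2$ norm at most $\varepsilon=\min(2\sigma,a)$. Put

$$x=ah_k^{1/2}/\varepsilon,\qquad y=\varepsilon h_k^{1/2}+\frac{ah_k}{\log(e+x^2)},\qquad u=\frac{ay}{\varepsilon^2}=x+\frac{x^2}{\log(e+x^2)}.$$

Treating $x\le1$ and $x\ge1$ separately gives $u\log(1+u)\ge x^2/2$, that is, $(y/a)\log(1+u)\ge h_k/2$. By (4.2), for $z\ge1$ a link contributes more than $32zy$ with probability at most $e^{-8znh_k}$. A union bound shows that the supremum is at most $Cz\Psi$ with probability at least $1-e^{-z}$. □

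**Proof of Theorem 1(a).** Let $u_0=D(t_n+\Delta_n)$ with $D\ge\max(e,2/A_1)$. We may assume $u_0<1$. By C1, $d(\theta_n)\le u_0$ and

$$Pf_\theta=R(\theta_n)-R(\theta)\le-\eta_n-A_1d(\theta)/2\qquad\text{if }d(\theta)>u_0. \tag{4.4}$$

Let $t$ run through the values $2u_0,4u_0,\dots$ below $2$. Then

$$\mathbb P\{d(\hat\theta_n)>u_0\}\le\sum_t\Pi(t),\qquad \Pi(t)=\mathbb P\Big\{\sup_{\mathcal F_n(t)}(P_n-P)f\ge A_1t/4\Big\}.$$

We show that the sum is at most $CD^{-c}+o(1)$.

The functions $\bar f=f-Pf$, $f\in\mathcal F_n(t)$, include $0$ and have $L_2$ norm at most $\sigma=2A_2^{1/2}t^{b/2}$. Suppose they are bounded in absolute value by $B\lesssim1$ outside a set $E$. Lemma 1, applied to the functions $\bar f1_{E^c}$, gives

$$\Pi(t)\le nP(E)+C\{\Psi+\sigma P(E)^{1/2}\}/t. \tag{4.5}$$

By C3 we may take $a_k=C\min\{B,(\nu/h_k)^{1/r}\}$ for $r>0$, and $a_k=C\min\{B,e^{-h_k/(A_3\nu)}\}$ for $r=0^+$.

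Unless stated otherwise, take $E=\varnothing$, $B\asymp1$ and $h_N\asymp1$. Dropping the logarithm in $\Psi_2$ and summing gives

$$\Psi_1\lesssim\begin{cases}\sigma(\nu L)^{1/2},&r=0^+,\\ \sigma^{1-r/2}\nu^{1/2},&0<r<2,\\ \nu^{1/2}\log(e+\sigma^2/\nu),&r=2,\\ \nu^{1/r},&r>2,\end{cases}\qquad a_N+\Psi_2\lesssim\begin{cases}\nu,&0^+\le r<1,\\ \nu L,&r=1,\\ \nu^{1/r},&r>1.\end{cases} \tag{4.6}$$

In the first two columns of the table, except when $r=1$ and $b=2$, this gives $\Psi\lesssim t_n^{1-\gamma}t^\gamma$ for some $\gamma<1$. Those entries follow.

For the remaining entries with $r>0$, we may lower $b$, without changing its column, so that $b(2-r)<4$. If $r<2$, then $\nu^{2/(4-b(2-r))}=o(t_n)$, and hence

$$\sum_t\sigma^{1-r/2}\nu^{1/2}/t=o(1). \tag{4.7}$$

By (4.6) and (4.7), the values $t>L^Mt_n$ contribute $o(1)$ when $M$ is a large constant. In Cases 1–3 we may therefore assume $\sigma^2\le L^Ct_n^b$. Below, $\chi>0$ is a sufficiently small constant.

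*Case 1: $r>1$, $b>2$.* Take $h_N\asymp L$. Then $a_N\asymp t_n$ and $\Psi_1\lesssim\sigma L^{1/2}=o(t_n)$. The terms of $\Psi_2$ with $h_k\le n^{-\chi}$ sum to $o(t_n)$. For the others,

$$a_k^2h_k/\sigma^2\ge t_n^{2-b}n^{-\chi}L^{-C}\ge n^\chi.$$

Their sum is thus $O(L^{-1}\nu^{1/r}h_N^{1-1/r})=O(t_n)$.

*Case 2: $r=1$, $b\ge2$.* The terms with $h_k\le\nu$ sum to $O(\nu)$. Writing $h_k\asymp2^{-i}$ for the others,

$$a_N+\Psi_2\lesssim\nu+\sum_{0\le i\le CL}\frac{\nu}{\log(e+2^i\nu^2/\sigma^2)}.$$

If $b>2$, each denominator is at least $cL$, and the total is $O(\nu)$. If $b=2$, then $\sigma/\nu\le L^C$, so the denominator is at least $ci$ once $i\ge C'\log L$. The total is then $O(\nu\log L)$.

Cases 3 and 4 use the following exceptional set. Given $a\le\varepsilon_0$, take a cover by $e^{H(a)}$ balls of radius $a$. Choose $f_i\in\mathcal F_n(t)$ from each ball that meets this class, and put $E=\bigcup_i\{|\bar f_i|>a\}$. By Chebyshev's inequality, (4.5) applies with

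$$B=5a,\qquad P(E)\le e^{H(a)}\sigma^2/a^2. \tag{4.8}$$

*Case 3: $0<r<1$, $b>b^*$.* If $r_0>0$, keep $E=\varnothing$ and $B\asymp1$. If $r_0=0$, use (4.8) with $a=\{2A_3/((b-1)L)\}^{1/r}$. Then $nP(E)\le L^Cn^{-(b-1)/2}$, which is negligible after summing over $t$, and the term $\sigma P(E)^{1/2}$ is covered by (4.7).

In both cases $t_n\asymp\nu B^{1-r}/L$, and $a_N=o(t_n)$. The numbers $a_kh_k$ decay geometrically on both sides of $h_*=\nu B^{-r}$, where they have order $\nu B^{1-r}$. The terms with $|\log(h_k/h_*)|>\chi L$ therefore sum to $o(t_n)$. For the others,

$$a_k^2h_k/\sigma^2\ge\nu^{1-b}n^{-C\chi}L^{-C}\ge n^\chi.$$

Hence $\Psi_2\lesssim t_n$.

*Case 4: $r=0^+$, $b>1$.* Condition C3 holds with every positive exponent, so Case 3 applies with a small $r$. This settles $r_0>0$. For $r_0=0$, it shows that the values $t\ge1/n$ contribute $o(1)$.

For $t<1/n$, put $A=A_3+2$ and $x=t/t_n$, and fix $\gamma\in(b/A,1)$. Use (4.8) with $a=nt_nx^\gamma$. Since $nt_n\le a\le(nt_n)^{1-\gamma}$, we have $\log(1/a)\asymp L$. By (2.2),

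$$nP(E)\le n\sigma^2a^{-A}\lesssim x^{b-\gamma A},\qquad\text{and so}\qquad\sigma^2\lesssim a^A/n.$$

In Lemma 1 take $a_k=10a$ for $k<N$ and $a_N=a/n$, which C3 permits with $2^N\asymp L$. Since $A>2$,

$$\Psi_1+\sigma P(E)^{1/2}\lesssim\sigma(L/n)^{1/2}=o(a/n).$$

Also $a_k^2h_k/\sigma^2\gtrsim a^{2-A}\ge n^c$, so $\Psi_2\lesssim a/n$. Thus $\Pi(t)\lesssim x^{b-\gamma A}+x^{\gamma-1}$, which sums to $O(D^{-c})$. □

**Proof of Theorem 2(a).** For $t\in[\omega,1]$ define $h'$ and $h''$ by

$$t^{b/2}=\omega(h')^{1/2-\mu},\qquad B(t)=\omega(h'')^{-\lambda}. \tag{4.9}$$

Both lie in $[\nu,1]$, because $\omega\le t^{b/2}\le1$, $\mu-1/2\ge1/r$ and $\omega\le B(t)\le\nu^{-1/p}$. Note that $t_n\ge\omega$.

Take $u_0$ as in the preceding proof, so that (4.4) holds. For $t\in[u_0,1]$, the members of $\mathcal F_n(t)$ have $L_2$ norm at most $\sigma=2A_2^{1/2}t^{b/2}$.

Assume $A_3\ge1$. For $h\ge A_3\nu$, cover $\mathcal G_n(t)$ by at most $e^{nh}$ brackets of width $\delta=(A_3\nu/h)^{1/r}$. Let $W$ be the difference of the endpoints of a bracket, and put $a=\delta h^{-1/p}$. Then $P(W>a)\le h$. If $p\ge2$, then $\|W\|_2\le\delta$. If $p<2$, then $PW^21\{W\le a\}\le a^{2-p}\delta^p$. We therefore obtain $(h,a,\varepsilon)$-cells with

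$$ah\lesssim\omega h^{1-\lambda},\qquad \varepsilon h^{1/2}\lesssim\min(\sigma h^{1/2},\omega h^{1-\mu}).$$

Let $S_\lambda(x)$ equal $\omega x^{1-\lambda}$, $\omega\log(e/x)$ or $\omega$, according as $\lambda>1$, $\lambda=1$ or $\lambda<1$. Since $\lambda\le\mu$, we have $S_\lambda\lesssim S_\mu$ on $(0,1]$. Taking $h_0=\min(1,A_3h',A_3h'')$ in (2.3) gives

$$\Gamma_n(\mathcal G_n(t))+\sigma n^{-1/2}\lesssim S_\mu(h')+S_\lambda(h'')\lesssim t_n^{1-\gamma}t^\gamma \tag{4.10}$$

for some $\gamma\in(0,1)$. We check the last step. If $\mu>1$, then $S_\mu(h')$ is a multiple of $t^{b(\mu-1)/(2\mu-1)}$ and equals $t$ at $t=t_n'$. If $\lambda>1$, then $S_\lambda(h'')$ is a multiple of $t^{\zeta(\lambda-1)/\lambda}$ and equals $t$ at $t=t_n''$. Both exponents are below one. If $\mu=1$ and $b=2$, then $S_\mu(h')\lesssim(\omega t)^{1/2}$. In all other cases the term in question is $O(t_n)$.

Following the iteration of Shen and Wong, choose $1<\vartheta<1/\gamma$ and put $u_j=\min\{1,(t_n+\Delta_n)D^{\vartheta^j}\}$. This sequence reaches $1$ after $J=O(\log\log n)$ steps. At $t=u_j$, the right side of (4.10) is at most $u_{j-1}D^{-(1-\gamma\vartheta)\vartheta^{j-1}}$.

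Removing $E_n(u_j)$ changes a mean by at most $\sigma n^{-1/2}$. So for large $D$, (4.4) shows that Theorem 3 applies with $\mathcal G_j=\mathcal G_n(u_j)$, $E_j=E_n(u_j)$ and $w_j=A_1u_{j-1}/4$. By C4′, the resulting bound is $o(1)+CD^{-c}$. □

All the lower bounds come from one construction. Let $P$ be uniform on $[0,1]$. A *block* has a height $\xi>0$, a length $v\le1/2$, an integer $1\le m\le nv$ and a power of two $T$. Cut $[0,v)$ into $m$ equal bins and each bin into $T$ equal pieces. The block consists of the functions $\xi1_S$, where $S$ is a union of at most one piece from each bin. It has *type I* if $T=1$, and *type II* if $T\ge2$ and $v=m/n$. Type I is the usual hypercube construction. Type II lets the maximizer select individual observations.

Given finitely many blocks of one type, indexed by integers $j$, let $g$ range over the sums of one function from each block. Let $\mathcal H$ consist of the functions $Pg-g$ for type I, or $g-Pg$ for type II. Define the *gain* $V=\sum_j\xi_j(v_jm_j/n)^{1/2}$.

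**Lemma 2.** (i) *With a universal $c_0>0$, $\mathbb P\{\max_{\psi\in\mathcal H}P_n\psi\ge c_0V\}\ge c_0$.*

(ii) *Every $\psi\in\mathcal H$ satisfies $|\psi|\le\sum\xi_j$ and $\|\psi\|_2\le\sum\xi_j(v_j/T_j)^{1/2}$. For type I, also $\psi\le\sum\xi_jv_j$.*

(iii) *Let $r>0$ and $1\le p\le\infty$, and suppose that $\xi_jv_j^{1/p}\le\delta_j=2^{-j}\delta_0$. Suppose also that $m_j\lesssim K\delta_j^{-r}$ if $p<\infty$, or that $m_j\log(2T_j)\lesssim K\delta_j^{-r}$ if $p=\infty$. Then $\mathcal H$ has $L_p$ bracketing entropy $O(K\varepsilon^{-r})$.*

**Proof.** (i) The maximum is a sum of nonnegative contributions, one from each bin. Let $Z$ be the count in a bin and $x=\mathbb EZ=nv/m\in[1,n/2]$.

For type I, the contribution is $\xi(x-Z)_+/n$. We have $x/2\le\operatorname{Var}Z\le x$ and $\mathbb E(Z-x)^4\le4x^2$. Hölder's inequality gives $\mathbb E(x-Z)_+=\mathbb E|Z-x|/2\ge cx^{1/2}$. By the Paley–Zygmund inequality, the contribution is at least $c\xi x^{1/2}/n$ with probability at least $c$. The same holds for type II, where $x=1$: with probability at least $1-e^{-1}$ some piece is occupied, and selecting it contributes at least $\xi/(2n)$.

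Let $U$ be the sum of these thresholds over the bins that attain them, and let $u=cV$ be their sum over all bins. Then $0\le U\le u$ and $\mathbb EU\ge cu$. Hence $\mathbb P(U\ge cu/2)\ge c/2$.

(ii) This follows from $0\le g\le\sum\xi_j$ and $P(S)\le v/T$.

(iii) Let $p<\infty$. For each integer $i\ge0$, block $j$ is covered by $2^{im_j}$ brackets of width at most $\delta_j2^{-i/p}$. Indeed, if $2^i\le T_j$, use the brackets $[0,\xi_j1_{S'}]$, where $S'$ takes one of $2^i$ equal parts from each bin. If $2^i>T_j$, list all $(T_j+1)^{m_j}$ functions.

Let $k$ be the least integer with $\delta_k\le\varepsilon/6$. Use $i=0$ for $j\ge k$, and $i=\lceil2p(k-j)\rceil$ for $j<k$. The widths sum to at most $3\delta_k$, and centering at most doubles them. The entropy is at most

$$CK\sum_{j<k}(k-j)\delta_j^{-r}\lesssim K\varepsilon^{-r}.$$

For $p=\infty$, use one bracket for each $j\ge k$ and list all functions in the blocks $j<k$. □

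**Proof of Theorem 1(b).** Write $t=t_n$ and $\sigma=t^{b/2}$. For each large $n$ we choose blocks with $V\gtrsim t$. Put $\Theta_n=\{\theta_0\}\cup\mathcal H$, using disjoint copies of $\mathcal H$ for different $n$. Define

$$l(\theta_0,\cdot)=0,\qquad l(\psi,\cdot)=\psi-c_1t,\qquad d(\theta_0)=0,\qquad d(\psi)=t,$$

and $\rho(\theta,\theta')=|d(\theta)^{1/(2\alpha)}-d(\theta')^{1/(2\alpha)}|$. Take $\theta_n=\theta_0$ and $\eta_n=0$. Then C1 holds with $A_1=c_1$. If $c_1\in(0,1)$ is small, Lemma 2(i) shows that every maximizer lies in $\mathcal H$ with probability at least $c_0$.

It remains to choose the blocks. Conditions C2 and C3 follow from Lemma 2(ii) and (iii), with $p=\infty$ and the $\delta_j$ equal to the heights, unless another argument is given. The first three choices have type I and $v=1/2$.

1. For $r=2$ and $b<2$, take $\xi_j=2^{-j}\sigma$ and $m_j=\lceil K\xi_j^{-2}/4\rceil$, for all $j\ge0$ with $\xi_j\ge\nu^{1/2}$. There are of order $L$ blocks, each with gain of order $\nu^{1/2}$.

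2. For the other entries with $r>0$ and $b\le b^*$, except $r=1$, $b=2$, take one block. Let $\xi=\sigma$ if $r<2$ and $\xi=t$ if $r\ge2$, and let $m=\lceil K\xi^{-r}/4\rceil$. Since $b\le2$, we have $\nu^{1/r}\le\xi\le\sigma$, so $m\le n/2$. The gain has order $\xi^{1-r/2}\nu^{1/2}=t$.

3. For $r=0^+$ and $b\le1$, take $\xi=\sigma$ and $m=\lceil KL\rceil$. The gain has order $\sigma(\nu L)^{1/2}=t$. The class $\mathcal F_n(1)$ has $2^m+1$ elements and lies in a ball of radius $2\sigma$. Since $\log(1/\sigma)\asymp L$, C3 holds.

The remaining choices have type II, so $V=\sum\xi_jm_j/n$. "Large $T$" means $T\asymp n^A$, with the constant $A$ so large that $\|\psi\|_2\le\sigma$. In that case $\log T\asymp L$.

4. For $r>1$ and $b>2$, take $\xi=t$, $m=\lfloor n/2\rfloor$ and large $T$. Here $K\xi^{-r}=nL$.

5. For $r=1$ and $b\ge2$, take $\xi_i=2^i\nu$ for $1\le i\le\frac12\log_2(1/\nu)$. If $b>2$, take $m_i=\lfloor n2^{-i}/L\rfloor$ and large $T$, so that $V\asymp\nu$. If $b=2$, take $m_i=\lfloor n2^{-i}/i\rfloor$ and $T_i=4^i$. Then $V\asymp\nu\sum1/i\asymp\nu\log L$ and $\|\psi\|_2\le\nu\sum2^{-i/2}\lesssim\sigma$. In both cases $m_i\log(2T_i)\lesssim K/\xi_i$.

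6. For the entries † with $r_0>0$, take $\xi=1$, $m=\lceil K/L\rceil$ and large $T$. Then $V\asymp\nu/L$ and $\log|\mathcal H|\lesssim K$, which gives C3.

7. For (2.1), take $\xi=L^{-1/r}$, $m=1$ and large $T$.

8. For (2.2), take $\xi=nt$ and $m=1$. Let $T$ be the largest power of two with $T+2\le(2\xi)^{-A_3}$. The class $\mathcal F_n(1)$ has $T+2$ elements and lies in a ball of radius $2\xi$, so C3 holds with the prescribed $A_3$. The variances are at most $\xi^2/(nT)\asymp n^{A_3+1}t^{A_3+2}=t^b$. □

**Proof of Theorem 2(b).** Use the same problem, with $E_n(\cdot)=\varnothing$. Since $b\le2$, it suffices to find blocks that satisfy Lemma 2(iii) and have

$$V\gtrsim t,\qquad \|\psi\|_2\lesssim\sigma,\qquad \psi\le CB(t).$$

For $h\in[\nu,1]$, let $\mathcal B(h)$ be a block with $m=\lceil nh/4\rceil$, $v=m/n$ and $\xi=\omega h^{-\lambda}$. Then $h/4\le v\le h$. With $\delta=(\nu/h)^{1/r}$, we have $\xi v^{1/p}\le\delta$ and $m\le K\delta^{-r}$. The gain is $\xi v\asymp\omega h^{1-\lambda}$. Let $h',h''$ be given by (4.9) at $t=t_n$.

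Suppose first that $t=t_n''$, and use type II with large $T$. If $\lambda>1$, take $\mathcal B(h'')$, which has height $B(t)$ and gain of order $t$. If $\lambda<1$, take $\mathcal B(1)$, which has height $t\le B(t)$. If $\lambda=1$, take the blocks $\mathcal B(2^{jr}h'')$ for $j\ge0$ with $2^{jr}h''\le1$. Since $h''=\omega/B(t)\le\omega^{1-\zeta}$, there are of order $L$ of them. Each has gain of order $\omega$, and their heights sum to $O(B(t))$.

Suppose next that $t=t_n'>t_n''$. Then $b<2$ and $\mu\ge1$. If $p\ge2$, then $r\le2$. Use choice 1 of the preceding proof when $r=2$, and choice 2, which required only $b\le2$, when $r<2$. These satisfy $\psi\le2\sigma\le2B(t)$ because $s\le\beta$.

If $p<2$, then $\mu=\lambda$, and $t_n'>t_n''$ forces $\mu>1$. Take $\mathcal B(h')$ of type I. Its gain has order $\omega(h')^{1-\mu}=t$. By (4.9), $\|\psi\|_2\le\xi v^{1/2}\le\sigma$. Finally, $\psi\le\xi v\le t\le B(t)$. □

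**Remark 6.** The sum in (2.3) is of the right order for all positive nonincreasing sequences $(\varepsilon_k)$ and $(a_k)$ with $\varepsilon_k\le a_k$, not only for powers. Put $a_N=\varepsilon_N=0$ and $m_k=\lceil nh_k/4\rceil$.

First take type I blocks with $v=1/2$ and $\xi_k=\varepsilon_k-\varepsilon_{k+1}$. Fixing the choices in the blocks before $k$ partitions the functions $-g$ into at most $e^{nh_k}$ sets, each an $(h_k,a_k,\varepsilon_k)$-cell. Next take type II blocks with $\xi_k=a_k-a_{k+1}$ and $T$ sufficiently large. The functions $g$ then form a single such cell, with exceptional set $[0,v_k)$. By summation by parts, the two gains have orders $\sum\varepsilon_kh_k^{1/2}$ and $\sum a_kh_k$. By Lemma 2(i), one of the two classes attains the bound of Theorem 4 up to a universal constant.
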